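# A polynomial price for unknown smoothness in noisy black-box optimization

Claude

*Autonomous unpublished manuscript*

We ask how much is lost by optimizing a noisy function without knowing its local smoothness. Grill, Valko, and Munos showed that the loss is at most logarithmic when difficulty is measured by the near-optimality dimension $d$. That dimension, however, also counts cells that their smoothness assumption *rules out*. Leaving these cells out gives a dimension $\delta\le d$, and an algorithm that knows the smoothness then has error $\widetilde O(n^{-1/(2+\delta)})$ after $n$ evaluations. We prove that without this knowledge, $\delta$ must be replaced by exactly
$$\min\Big\{d,\ \tfrac12\big(\delta+\sqrt{\delta^2+4\delta}\big)\Big\}.$$
A new parameter-free algorithm, SWEEP, attains this exponent, and a Cantor-like family of functions shows that no algorithm does better. The known exponent can therefore be improved if and only if $\delta<d^2/(1+d)$, and adaptation has a *polynomial* price whenever $0<\delta<d$.

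## 1 Problem definition

An algorithm evaluates a function $f:\mathcal X\to\mathbb R$ at sequentially chosen points $x_1,\dots,x_n$ and observes $y_t=f(x_t)+\varepsilon_t$. The noise satisfies $|\varepsilon_t|\le1$ and has mean zero given $x_t$ and the past. The algorithm may be randomized and may know $n$. It returns a point $x(n)$ and suffers the *simple regret*
$$R_n=f^\star-f(x(n)),\qquad f^\star=\max f .$$

The algorithm is given a tree of nested cells that partition $\mathcal X$. Grill, Valko, and Munos [1] assume only that $f$ drops by at most $\nu\rho^h$ on the depth-$h$ cell around one maximizer. Their algorithm POO does not know $(\nu,\rho)$, yet its guarantee $\widetilde O(n^{-1/(2+d)})$ is within a factor $\sqrt{\ln n}$ of the guarantee of HOO [2], which does. Later parameter-free algorithms have the same exponent [3, 4]. Unknown smoothness is known to cost a polynomial factor for cumulative regret [5, 6], but it has been regarded as almost free for simple regret.

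Knowing $(\nu,\rho)$ has a use that this comparison misses. One low value in a large cell shows that the cell does not contain the maximizer in question. The whole cell can then be dropped, *however many near-optimal points it contains*. The dimension $d$ still charges for all of them.

In this paper, we count only the cells that pass this test, and call their growth exponent $\delta$. Let
$$\varphi(\delta)=\frac{\delta+\sqrt{\delta^2+4\delta}}2,\qquad d_{\rm ad}=\min\{d,\varphi(\delta)\}.$$
The function $\varphi$ is the inverse of $x\mapsto x^2/(1+x)$ on $[0,\infty)$. We obtain the following rates, with upper and lower bounds for the last column.

| | known $(\nu,\rho)$ | unknown $(\nu,\rho)$ |
|---|---|---|
| $0<\delta\le d$ | $\widetilde O(n^{-1/(2+\delta)})$ | $n^{-1/(2+d_{\rm ad})}$, sharp in the exponent |
| $0=\delta<d$ | $\widetilde O(n^{-1/2})$ | $n^{-1/2}\exp\big((\ln n)^{1/2+o(1)}\big)$ |

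For example, take the dyadic partitioning of $[0,1)$, $\rho$ near $1/2$, $d=1$, and $\delta=1/2$. Known smoothness gives the rate $n^{-2/5}$. With unknown smoothness, no algorithm beats the exponent $1/3$ of a uniform grid. For $\delta=1$ and $d\ge2$, the dimension $d_{\rm ad}$ is the golden ratio. To our knowledge, this is the first polynomial lower bound on the price of unknown smoothness for simple regret.

## 2 Background and assumptions

### 2.1 Hierarchical optimistic optimization

The root of the tree is $\mathcal X$, at depth $0$, and each cell is partitioned into at most $K$ children. Each cell $v$ has a fixed representative $x_v\in v$ and a gap $\Delta_v=f^\star-f(x_v)$. If $v$ has depth $h$, then $v_0,\dots,v_h=v$ denote its ancestors. We write $\omega_h=\nu\rho^h$, where $\nu>0$ and $\rho\in(0,1)$.

**Assumption 1** ([1]). *There is a maximizer $x^\star$ such that, for every $h\geq0$, we have $f\ge f^\star-\omega_h$ on the depth-$h$ cell $v^\star_h$ containing $x^\star$.*

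Optimistic algorithms use this assumption by adding $\omega_h$ to the value of a cell. Without noise, DOO [7] repeatedly expands the leaf with the largest $f(x_v)+\omega_h$, evaluating its children, and returns the best point seen. With noise, HOO selects the path along which the smallest optimistic value is largest.

### 2.2 Guarantees in prior work

Let $\mathcal N_h$ be the number of depth-$h$ cells on which $\sup f\ge f^\star-2\omega_h$. We call $d$ a *near-optimality dimension* if $\mathcal N_h\le C\rho^{-dh}$ for some $C$ and all $h$. The value $\ln K/\ln(1/\rho)$ always qualifies, so we do not consider larger ones.

POO runs $O(\ln n)$ instances of HOO and has the guarantee $O((\ln^2n/n)^{1/(2+d)})$ [1]. Shang, Kaufmann, and Valko [3] analyze this scheme with other subroutines. StroquOOL [4] obtains the same exponent by opening the best cells one depth at a time.

The closest lower bounds are those of Kleinberg, Slivkins, and Upfal [8] in metric spaces, and of Fiegel, Gabillon, and Valko [9] under Assumption 1 with multi-fidelity feedback. Both hide the optimum in a tree of near-optimal cells, and we borrow this device. Their bounds hold even when the smoothness is known, so they do not separate known from unknown smoothness. The separations in [5, 6] rely on exploration being penalized, which is not the case for simple regret.

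### 2.3 Our dimension

We keep Assumption 1 and change only the count.

**Definition 1.** *A cell $v$ of depth $h$ is* plausible *if*
$$\Delta_{v_k}\le\omega_k+\omega_h\qquad\text{for all }0\le k\le h .$$
*Let $\mathcal M_h$ be the number of plausible cells of depth $h$. For $0\le\delta\le d$, the class $\mathcal F(\nu,\rho;C,d,\delta)$ consists of the functions that satisfy Assumption 1 and, for all $h$,*
$$\mathcal N_h\le C\rho^{-dh},\qquad\mathcal M_h\le C\rho^{-\delta h}.$$

A cell is thus plausible when the values along its path agree with Assumption 1 up to the current resolution $\omega_h$. The condition for $k=h$ alone makes the cell near-optimal, so $\mathcal M_h\le\mathcal N_h$. In particular, $\delta=d$ gives back the class of [1].

If $f$ varies by at most $\omega_k$ on *every* cell of depth $k$, the two counts have the same exponent. Under Assumption 1 alone they need not. Take dyadic cells of $[0,1)$ with midpoint representatives, and let $f(x)=-x$ for $x<7/8$ and $f(x)=-e^{-1/(1-x)}$ otherwise. The flat part near $1$ forces $d\ge1$ for every valid $(\nu,\rho)$. For $(\nu,\rho)=(1,1/2)$, however, the value $f(3/4)$ rules out the right half once $h\ge3$, and we can take $\delta=0$.

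## 3 The SWEEP algorithm

### 3.1 Description of SWEEP

As in [1], we divide the budget among several runs. As in [4], each run descends one depth at a time. Let
$$L=\lceil\ln n\rceil,\qquad\Gamma=\{0,1/L,2/L,\dots,L\}.$$
A run has two parameters, a power of two $m\le n$ and a number $\beta\in\Gamma$. They determine a precision and a quota,
$$\eta=2\sqrt{(\ln n)/m},\qquad W_h=\lceil Le^{\beta h}\rceil .$$

> **Algorithm 1: one run.** Evaluate the representative of the root $m$ times and set $S_0=\{\mathcal X\}$. For $h=1,\dots,L^2$, as long as the budget of the run lasts:
>
> 1. Let $V_h$ be the set of children of the cells of $S_{h-1}$.
> 2. Evaluate $x_v$ $m$ times for each $v\in V_h$.
> 3. Select $S_h\subseteq V_h$ by one of the rules below.

We write $\hat f_v$ for the average of the $m$ evaluations of $x_v$. Ties are broken arbitrarily, and a set smaller than its quota is kept whole.

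**Plain rule.** Keep the $W_h$ cells with the largest $\hat f_v$.

**Tuned rule.** Keep the $W_h$ cells with the largest $\min_{k\le h}(\hat f_{v_k}+\omega_k)$. This is the path score of HOO, computed from the representatives. It requires $(\nu,\rho)$.

**Sweeping rule.** This rule has one more parameter, $\bar\sigma\in\Gamma\setminus\{0\}$. Set
$$a=\max_{v\in V_h}\hat f_v-2\eta,\qquad G_k(v)=(a-\hat f_{v_k})_+,\qquad\nu_v(s)=\max_{k\le h}G_k(v)e^{ks}.$$
Thus $\nu_v(s)$ estimates the least $\nu$ that explains the path to $v$ when $\rho=e^{-s}$.

1. Choose $j\in\{0,\dots,h-1\}$ minimizing $|S_j|+e^{\bar\sigma(h-j)}$, and put $\gamma=e^{-\bar\sigma(h-j)}/h$.
2. For each $u\in S_j$, consider the function $s\mapsto\max_{k\le j}G_k(u)e^{ks}$. Unless it is zero, its logarithm is a maximum of at most $j+1$ affine functions, so it has at most $j$ breakpoints. Cut $[0,\bar\sigma]$ into closed intervals at all these breakpoints and at all multiples of $\gamma$.
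3. For each interval $J$ and each $u\in S_j$, fix an index $k(u,J)\le j$ that attains this maximum throughout $J$.
4. For each $J$, group the cells $v\in V_h$ by the value of $k(v_j,J)$. From each group, select the $W_h$ cells with the smallest $\nu_v(\min J)$. Let $S_h$ be the union of all these selections.

**SWEEP** divides the budget equally among all runs with the plain or the sweeping rule. It returns the evaluated representative with the largest $\hat f_v-\eta$ over all runs. Its only inputs are $n$ and the partitioning. **TUNED** does the same with the tuned rule.

The sweeping rule extends the sample sharing of [1, Appendix D] to a continuum of values of $\rho$. There, sharing improves the empirical performance. Here, it determines the exponent.

### 3.2 Upper bound on SWEEP's simple regret

**Theorem 1.** *There is a constant $\kappa=\kappa(K,\nu,\rho,C,d,\delta)$, locally bounded in $(\nu,\rho)$, such that the following hold for all $f\in\mathcal F(\nu,\rho;C,d,\delta)$ and $n\ge3$.*

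*(a) TUNED satisfies $\mathbb E[R_n]\le\kappa(\ln n)^\kappa\,n^{-1/(2+\delta)}$.*

*(b) If $\delta>0$, SWEEP satisfies $\mathbb E[R_n]\le\kappa(\ln n)^\kappa\,n^{-1/(2+d_{\rm ad})}$.*

*(c) If $\delta=0$, SWEEP satisfies $\mathbb E[R_n]\le\kappa\,n^{-1/2}\exp\big(\kappa\sqrt{\ln n\,\ln\ln n}\big)$.*

The proof is in Appendix B. The exponent of SWEEP is never worse than that of [1, 3, 4], and it is strictly better when $\delta<d^2/(1+d)$.

## 4 Lower bounds

We use the standard partitioning of $[0,1)$ into $K$-adic intervals, with $K\ge2$ and arbitrary representatives. Fix $\rho_0\in(0,1)$ and let $D=\ln K/\ln(1/\rho_0)$. Fix also a neighborhood $U$ of $(1/5,\rho_0)$, as small as desired, and write
$$\mathcal F_U=\bigcup_{(\nu,\rho)\in U}\mathcal F(\nu,\rho;C,d,\delta).$$
An evaluation at $x$ returns $\pm1/2$, with mean $f(x)$. The algorithm may evaluate and return any point. It may know $U,C,d,\delta$, and $f^\star$, but it is not given $(\nu,\rho)$.

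**Theorem 2.** *Let $0\le\delta\le d\le D$ with $d>0$. The following bounds are witnessed by functions with values in $[-1/4,0]$.*

*(a) If $\delta>0$ and $0<d'<d_{\rm ad}$, there are $C,c>0$ such that every algorithm satisfies, for all $n$,*
$$\sup_{f\in\mathcal F_U}\mathbb E[R_n]\ge c\,n^{-1/(2+d')}.$$
*Moreover, for every algorithm there is a single $f\in\mathcal F_U$ with $\mathbb E[R_n]\ge n^{-1/(2+d')}$ for infinitely many $n$.*

*(b) If $\delta=0$, there are $C,c>0$ such that every algorithm satisfies, for all large $n$,*
$$\sup_{f\in\mathcal F_U}\mathbb E[R_n]\ge n^{-1/2}\exp\Big(c\sqrt{\ln n/\ln\ln n}\Big).$$

The proof is in Appendix C. By the second part of (a), the exponent cannot be improved even with constants that depend arbitrarily on $f$. When $d^2/(1+d)\le\delta<d$, the exponent of POO is optimal among adaptive algorithms, although TUNED is polynomially faster on the same class.

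Without noise, the same construction gives a much larger gap, and the classical DOO already exhibits it.

**Theorem 3.** *Suppose that evaluations are exact, and let $0<d'<D$. There are $c>0$ and a family of functions, each satisfying Assumption 1 with some $(\nu,\rho)\in U$, with the following properties. Given that pair, DOO has $R_n=O(e^{-cn})$ uniformly over the family. Every algorithm that is not given the pair has $\sup_f\mathbb E[R_n]\ge c\,n^{-1/d'}$.*

The proof is in Appendix D.

## 5 Conclusion

Once the cells excluded by Assumption 1 are no longer counted, unknown smoothness has a polynomial price for simple regret. On these classes, the dimension in the guarantee of POO can be lowered from $d$ to $\min\{d,\varphi(\delta)\}$ and no further. We have determined the exponents but not the lower-order factors. We also make no claim that HOO itself, which averages over subtrees, attains the rate of TUNED.

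## References

[1] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015. arXiv:2605.02462.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[3] X. Shang, E. Kaufmann, and M. Valko. General parallel optimization without a metric. *ALT*, 2019.

[4] P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.

[5] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[6] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[7] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

[8] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

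[9] C. Fiegel, V. Gabillon, and M. Valko. Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*, 2020. arXiv:2604.16239.

## A Proof sketch of Theorems 1 and 2

This sketch explains why both bounds lead to $\varphi$. The full proofs do not rely on it.

**Upper bound.** The sweeping rule needs about $|S_j|$ values of $\rho$ to handle the ancestors down to depth $j$, and about $\rho^{-(h-j)}$ values to handle the deeper ones. These numbers *add*. Each value contributes $\rho^{-\delta h}$ cells. If $|S_j|\approx\rho^{-\psi j}$, the best choice is $j=h/(1+\psi)$, which leads to $\psi=\delta+\psi/(1+\psi)$, that is, $\psi=\varphi(\delta)$.

**Lower bound.** We place peaks on a Cantor set that occupies $\rho^{-\psi g}$ cells at depth $g$, and give each peak its own $(\nu,\rho)$. The profiles of any two peaks cross, so each violates the assumption satisfied by the other. For peaks that separate at depth $g$, the violation has size about $\rho^{(1+\psi)g}$. At resolution $\rho^h$, the pair $(\nu,\rho)$ therefore identifies the right branch down to depth $h/(1+\psi)$. This leaves $\rho^{-h\psi^2/(1+\psi)}$ plausible cells. Without the pair, all $\rho^{-\psi h}$ cells must be searched.

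## B Full proof of Theorem 1

Write $\sigma=\ln(1/\rho)$. Since $R_n\le\nu$, we may assume that $n$ is large. All constants below are locally uniform in $(\nu,\rho)$.

### B.1 First step

Each average is taken over $m$ consecutive evaluations of a point chosen beforehand. By the Azuma–Hoeffding inequality, its error exceeds the $\eta$ of its run with probability at most $2e^{-m\eta^2/2}=2/n^2$. There are at most $n$ averages. We work on the event that all errors are at most $\eta$. Its complement contributes at most $2\nu/n$ to the expected regret.

If some run with $4\eta\le\omega_H$ evaluates $v^\star_H$, the output rule gives
$$R_n\le\omega_H+2\eta\le2\omega_H.\tag{1}$$

### B.2 Second step

Let $p$ be the least integer with $\rho^{-p}\ge4$, and assume $L\ge K^pC$.

**Lemma 1.** *Suppose that $v^\star_h\in V_h$ and $4\eta\le\omega_h$. Then $v^\star_h\in S_h$ under the plain rule if $\beta\ge d\sigma$, under the tuned rule if $\beta\ge\delta\sigma$, and under the sweeping rule if $\beta\ge\delta\sigma$ and $\bar\sigma\ge\sigma$.*

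*Proof.* Write $v^\star=v^\star_h$. It suffices to show that at most $W_h$ cells rank at least as well as $v^\star$ in one of the rankings used.

Under the plain rule, such a cell has $\Delta_v\le\omega_h+2\eta$, so it is counted by $\mathcal N_h\le W_h$. Under the tuned rule, the score of $v^\star$ is at least $f^\star-\eta$. A cell with at least this score has $\Delta_{v_k}\le\omega_k+2\eta$ for all $k$, so it is counted by $\mathcal M_h\le W_h$.

Under the sweeping rule, we have $f^\star-\omega_h-3\eta\le a\le f^\star-\eta$, and hence
$$\Delta_{v_k}-2\omega_h\le G_k(v)\le\Delta_{v_k}.\tag{2}$$
Let $J$ be an interval containing $\sigma$, and put $s=\min J$ and $q=k(v^\star_j,J)$. The maximum defining $\nu_{v^\star}(s)$ is attained at $q$ or at an index greater than $j$. In both cases the index is at least $q$. Since $G_k(v^\star)\le\nu e^{-k\sigma}$, it follows that
$$\nu_{v^\star}(s)\le\nu e^{-q(\sigma-s)}.$$
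Now let $v$ belong to the group of $v^\star$, with $\nu_v(s)\le\nu_{v^\star}(s)$. For $k\le j$, the definition of the group gives
$$G_k(v)e^{k\sigma}\le G_q(v)e^{q\sigma}\le\nu_v(s)e^{q(\sigma-s)}\le\nu .$$
For $j<k\le h$, we use $\sigma-s\le\gamma$ and $h\gamma\le1$ to get
$$G_k(v)\le\omega_ke^{h\gamma}\le\omega_k+2\omega_je^{-\bar\sigma(h-j)}\le\omega_k+2\omega_h .$$
By (2), $\Delta_{v_k}\le\omega_k+4\omega_h$ for every $k\le h$. So either $h<p$ or $v_{h-p}$ is plausible. There are at most $K^pC\rho^{-\delta h}\le W_h$ such cells. ∎

### B.3 Third step

**Lemma 2.** *Let $\psi>0$ satisfy $\beta\le\bar\sigma\psi^2/(1+\psi)$. Under the sweeping rule,*
$$|S_h|\le\Lambda e^{\psi\bar\sigma h},\qquad\text{where }\Lambda=(4L^6e^{\bar\sigma})^{1+1/\psi}.$$

*Proof.* Put $B=e^{\bar\sigma}$. The number of intervals is at most
$$j|S_j|+\bar\sigma hB^{h-j}+1\le L^3\big(|S_j|+B^{h-j}\big).$$
Each interval has at most $L^2$ groups, and $W_h\le2Le^{\beta h}$. By the choice of $j$,
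$$|S_h|\le2L^6e^{\beta h}\min_{0\le j<h}\big(|S_j|+B^{h-j}\big).\tag{3}$$

We argue by induction, starting from $|S_0|=1$. Let $x<h$ be the real solution of $\Lambda B^{\psi x}=B^{h-x}$. The common value is
$$Q=\Lambda^{1/(1+\psi)}B^{\psi h/(1+\psi)}.$$
Take $j=\lfloor x\rfloor$ if $x\ge0$, and $j=0$ otherwise. In both cases $|S_j|\le Q$ and $B^{h-j}\le BQ$. Then (3) gives
$$|S_h|\le4L^6B\cdot B^{\psi^2h/(1+\psi)}\,Q=\Lambda B^{\psi h}.\qquad∎$$

### B.4 Fourth step

Let $\lceil x\rceil_\Gamma$ be the least element of $\Gamma$ that is at least $x$. We consider the following runs, to each of which we attach an exponent $\psi$.

| Rule | $\beta$ | $\bar\sigma$ | $\psi$ |
|---|---|---|---|
| tuned | $\lceil\delta\sigma\rceil_\Gamma$ | – | $\delta$ |
| plain | $\lceil d\sigma\rceil_\Gamma$ | – | $d$ |
| sweeping, $\delta>0$ | $\lceil\delta\sigma\rceil_\Gamma$ | $\lceil\beta/\delta\rceil_\Gamma$ | $\varphi(\delta)$ |
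| sweeping, $\delta=0$ | $0$ | $\lceil\sigma\rceil_\Gamma$ | $\sqrt{(\ln L)/L}$ |

Set $\Lambda=L$ in the first two rows, and take $\Lambda$ from Lemma 2 in the last two. All rounding errors are $O(1/L)$, so $|S_h|=O(\Lambda\rho^{-\psi h})$ for $h\le L/\sigma$.

Given $H\le L/\sigma$, take the least power of two $m$ with $4\eta\le\omega_H$, so that $m=O(L\rho^{-2H})$. By Lemma 1, the run evaluates $v^\star_H$ within $O(L^2\Lambda\rho^{-(2+\psi)H})$ evaluations. There are $O(L^5)$ runs, so each has a budget $\Omega(n/L^5)$. Choose the largest $H$ for which this cost bound fits the budget. For large $n$ it exists, and it satisfies $H\le L/\sigma\le L^2$ and $m\le n$. By (1),
$$R_n=O\big((L^7\Lambda/n)^{1/(2+\psi)}\big).$$
In the first three rows, $\Lambda$ is polynomial in $L$, which proves (a) and (b). In the last row, $\ln\Lambda=O(\sqrt{L\ln L})$ and $n^{-1/(2+\psi)}\le n^{-1/2}e^{\psi L/4}$, which proves (c). ∎

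## C Full proof of Theorem 2

### C.1 First step

We construct a function $F$ with a Cantor set of peaks. Let $\nu_0=1/5$ and $\sigma_0=\ln(1/\rho_0)$. The construction depends on a number $0<\xi\le\min(1,\sigma_0)$ and on integers $4\le\ell_1\le\ell_2\le\cdots$ and $2\le b<K^{\ell_1-2}$. Define
$$g_0=0,\qquad g_i=g_{i-1}+\ell_i,\qquad r_0=\xi,\qquad r_i=\frac{r_{i-1}}{32\,b\,\ell_i}.$$

**The cells.** To each word $u$ of length $i$ over $\{0,\dots,b-1\}$ we attach a cell $A_u$ of depth $g_i$, starting with $A_\emptyset=[0,1)$.

- Let $A'_u$ be a child of $A_u$ that does not contain the representative of $A_u$.
- Let $A''_u$ be a child of $A'_u$ that does not contain the representative of $A'_u$.
- Attach the $b$ leftmost depth-$g_{i+1}$ descendants of $A''_u$ to the $b$ one-letter extensions of $u$.

The rightmost descendant is not used, so the closures of these $b$ cells lie in $A_u$. Each infinite word $w$ therefore determines a point $x_w\in\bigcap_iA_{w|i}$, where $w|i$ is the prefix of length $i$. We call a cell *live* if it contains some $x_w$.

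**The smoothness parameters.** Define $\omega^w_k=\nu_w\rho_w^k$ by
$$\ln\omega^w_k=\ln\nu_0-\sigma_0k+\sum_{t\ge1}r_tw_t\big(g_t+\tfrac12-k\big).\tag{4}$$
If $w$ and $w'$ share their first $i\ge0$ letters, then
$$|\ln\omega^w_k-\ln\omega^{w'}_k|\le\frac{r_i}{16}+2b\,r_{i+1}(k-g_i)\qquad\text{for all }k\ge g_i .\tag{5}$$
Indeed, for $t>i$ we have $|g_t+\frac12-k|\le\frac98(t-i)\ell_t+(k-g_i)$. Since $r_t\le r_{t-1}/256$, we also have $\sum_{t>i}r_t\le2r_{i+1}$ and
$$\frac98\sum_{t>i}(t-i)\,b\,r_t\ell_t\le\frac98\cdot\frac{r_i}{32}\sum_{q\ge1}\frac{q}{256^{q-1}}\le\frac{r_i}{16}.$$
For $g_i\le k\le g_{i+1}$, the right-hand side of (5) is at most $r_i/8$. Comparing with the zero word also gives
$$\nu_0\le\nu_w\le\nu_0e^{\xi/16}<\tfrac14,\qquad\rho_0e^{-\xi}\le\rho_w\le\rho_0 .\tag{6}$$

**The function.** Let $h_w(x)$ be the depth of the smallest cell containing both $x$ and $x_w$, with $h_w(x_w)=\infty$ and $\omega^w_\infty=0$. Set
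$$F(x)=-\inf_w\ \omega^w_{h_w(x)},\qquad z(x)=\sup_wh_w(x).$$
Then $-1/4\le F\le0$. For every $w$, the function $F$ satisfies Assumption 1 at $x_w$ with parameters $(\nu_w,\rho_w)$.

**Lemma 3.** *If $h_w(x)=z(x)=k$ and $g_i\le k<g_{i+1}$, then $-F(x)\ge e^{-r_i/8}\omega^w_k$.*

*Proof.* Take any $w'$, let $k'=h_{w'}(x)\le k$, and define $i'$ by $g_{i'}\le k'<g_{i'+1}$. The points $x_w$ and $x_{w'}$ lie in the same cell of depth $k'$, so the two words share $i'$ letters. By (5), $\omega^{w'}_{k'}\ge e^{-r_{i'}/8}\omega^w_{k'}$. If $k'=k$, this is the required bound. If $k'<k$, the right-hand side is at least $e^{\sigma_0-\xi/8}\omega^w_k\ge\omega^w_k$. ∎

### C.2 Second step

We count the cells of $F$. Fix $w$, and write $\omega_k=\omega^w_k$ and $\Delta_v=-F(x_v)$. The next lemma shows that the smoothness parameters identify the branch.

**Lemma 4.** *Let $i\ge1$ and $0\le\tau\le r_i\,\omega_{g_i+1}/4$. Let $v$ be a cell of depth $h>g_i$ with $\Delta_{v_k}\le\omega_k+\tau$ for all $k\le h$. Then $v\subseteq A_{w|i}$.*

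*Proof.* We show by induction on $t\le i$ that $v\subseteq A_{w|t}$. Suppose that $v\subseteq A_{w|(t-1)}$, and note that $\tau\le r_t\omega_k/4$ for all $k\le g_t+1$.

Suppose first that $k=z(x_v)\le g_t$. Then $k\ge g_{t-1}$, and a word attaining $z(x_v)$ shares $t-1$ letters with $w$. Lemma 3 and (5) give
$$\Delta_v\ge e^{-\xi/4}\omega_k\ge(1-\xi/4)\,\omega_k .$$
But $\omega_h\le e^{-\xi}\omega_k\le(1-\xi/2)\omega_k$ and $\tau<\xi\omega_k/4$. Hence $\Delta_v>\omega_h+\tau$, a contradiction.

Therefore $z(x_v)\ge g_t+1$, and $v\subseteq A'_u$ for a word $u$ of length $t$ that extends $w|(t-1)$. Suppose that $u_t\ne w_t$, and let $\tilde w$ be $w$ with its $t$-th letter replaced by $u_t$. Take $k=g_t$ if $u_t>w_t$, and $k=g_t+1$ otherwise. By (4),
$$\omega^{\tilde w}_k\ge e^{r_t/2}\omega_k .$$
The ancestor $v_k$ is $A_u$ or $A'_u$. Its representative $x$ lies outside its only live child, so $h_{\tilde w}(x)=z(x)=k$. Lemma 3 now gives
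$$\Delta_{v_k}\ge e^{3r_t/8}\omega_k>\omega_k+\tau,$$
again a contradiction. Hence $u=w|t$. ∎

Let $i(h)$ be the largest $i\ge1$ with $\rho_0^{\,h-g_i-1}\le r_i/4$, or $0$ if there is none. Let $I(h)$ be the least $I$ with $g_I\ge h$.

**Lemma 5.** *There is a constant $C_1$, independent of $w$ and $h$, such that the counts of $F$ for the parameters $(\nu_w,\rho_w)$ satisfy*
$$\mathcal M_h\le C_1\,b^{I(h)-i(h)},\qquad\mathcal N_h\le C_1\,K^{\xi h/\sigma_0}\,b^{I(h)}.$$

*Proof.* Let $i=i(h)$, and let $v$ be a plausible cell of depth $h$. Then $v\subseteq A_{w|i}$. This is trivial for $i=0$, and otherwise follows from Lemma 4 with $\tau=\omega_h$.

By the maximality of $i$,
$$h-g_i<\ell_{i+1}+1+\sigma_0^{-1}\ln(4/r_{i+1}).$$
Since $r\ln(4/r)\le3/2$, the right-hand side of (5) is at most $c_0=1+3b/\sigma_0$ for $g_i\le k\le h$. If $k=z(x_v)\le h$, Lemma 3 and (5) thus give
$$2\omega_h\ge\Delta_v\ge e^{-c_0-1}\omega_k .$$
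It follows that $z(x_v)\ge h-c_1$, where $c_1=\lceil(c_0+2)/\sigma_0\rceil$. So the ancestor of $v$ at depth $(h-c_1)_+$ is live and meets $A_{w|i}$. There are at most $b^{I(h)-i}$ such cells, and each has at most $K^{c_1}$ descendants at depth $h$. This bounds $\mathcal M_h$.

Next, let $h'=\max\{0,\lfloor(\sigma_0h-1)/(\sigma_0+\xi)\rfloor\}$. If $z(x)<h'$, then by (6),
$$-F(x)\ge\nu_0e^{-(\sigma_0+\xi)h'}\ge e\,\nu_0\rho_0^h>2\omega_h .$$
Every cell counted by $\mathcal N_h$ therefore has a live ancestor at depth $h'$. Hence $\mathcal N_h\le K^{h-h'}b^{I(h)}$, and $h-h'\le\xi h/\sigma_0+1+1/\sigma_0$. ∎

### C.3 Third step

We now lower most of the peaks. Call $f$ *subordinate to $w$* if $f\le F$ and, for every $h$, we have $f\ge-\omega^w_h$ on the depth-$h$ cell containing $x_w$. Such an $f$ has $f^\star=f(x_w)=0$ and satisfies Assumption 1 with $(\nu_w,\rho_w)$. It also obeys the bounds of Lemma 5, because lowering a function while keeping its maximum can only decrease both counts.

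Let $\theta_I=\nu_0e^{-(\sigma_0+\xi)g_I}$. By (6), $\theta_I\le\omega^w_h$ for all $w$ and all $h\le g_I$. So for a word $u$ of length $I$ and $0<\theta\le\theta_I$, the function
$$f_{u,\theta}=\begin{cases}F&\text{on }A_u,\\\min(F,-\theta)&\text{elsewhere}\end{cases}$$
is subordinate to every infinite extension of $u$. The next lemma is the standard change-of-measure argument for bandits.

**Lemma 6.** *Let $\bar f$ take values in $[-1/4,-\theta]$. Consider $M\ge8$ disjoint cells and an algorithm with budget $n\le M/(100\theta^2)$. One of the cells, $A$, has the following property. If $f$ takes values in $[-1/4,0]$, has maximum $0$, equals $\bar f$ outside $A$, and satisfies $|f-\bar f|\le\theta$, then $\mathbb E_f[R_n]\ge\theta/2$.*

*Proof.* Let $T_A$ be the number of evaluations in $A$. By averaging, some cell satisfies
$$\mathbb E_{\bar f}[T_A]/n+\mathbb P_{\bar f}(x(n)\in A)\le2/M .$$
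Bernoulli laws with parameters $p,q\in[1/4,1/2]$ have Kullback–Leibler divergence at most $\frac{16}3(p-q)^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\bar f}\,\|\,\mathbb P_f)\le\frac{16}3\,\theta^2\cdot\frac{2n}M<\frac18 .$$
Pinsker's inequality gives $\mathbb P_f(x(n)\in A)\le2/M+1/4\le1/2$. Outside $A$, the regret is at least $\theta$. ∎

Applying the lemma to $\bar f=\min(F,-\theta)$ and the cells $A_u$ with $|u|=I$ gives
$$I\ge3,\quad\theta\le\theta_I,\quad100\,n\theta^2\le b^I\quad\Longrightarrow\quad\max_{|u|=I}\mathbb E_{f_{u,\theta}}[R_n]\ge\theta/2.\tag{7}$$

### C.4 Fourth step

It remains to choose the parameters. We always take $\xi$ small enough that, by (6), every $(\nu_w,\rho_w)$ lies in $U$.

**Part (a).** Pick $\psi\in(d',d_{\rm ad})$. Let $\ell_i=\ell$ for all $i$ and $b=\lceil\rho_0^{-\psi\ell}\rceil$, and define
$$d_0=\frac{\ln b}{\sigma_0\ell},\qquad d_1=\frac{\ln(32b\ell)}{\sigma_0\ell},\qquad d_2=\frac{\sigma_0d_0}{\sigma_0+\xi}.$$
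All three tend to $\psi$ as $\ell\to\infty$ and $\xi\to0$. Since $\psi<d\le D$ and $\psi^2/(1+\psi)<\delta$, we can fix $\ell$ and $\xi$ so that
$$2\le b<K^{\ell-2},\qquad\frac{d_0d_1}{1+d_1}<\delta,\qquad d_0+\frac{D\xi}{\sigma_0}<d,\qquad d_2>d'.$$
Here $r_i=\xi\rho_0^{\,d_1\ell i}$, so $\ell\,i(h)\ge h/(1+d_1)-O(1)$, while $\ell\,I(h)\le h+\ell$. Lemma 5 gives
$$\mathcal M_h=O\big(\rho_0^{-h\,d_0d_1/(1+d_1)}\big),\qquad\mathcal N_h=O\big(\rho_0^{-h(d_0+D\xi/\sigma_0)}\big).$$
As $\rho_w\le\rho_0$, all subordinate functions belong to $\mathcal F_U$ for one constant $C$.

We have $b^I=(\nu_0/\theta_I)^{d_2}$. The least $I\ge3$ with $100\,n\theta_I^2\le b^I$ therefore satisfies $\theta_I=\Omega(n^{-1/(2+d_2)})$. The first claim follows from (7) with $\theta=\theta_I$.

To obtain a single function, we nest the argument, as in [8]. Let $I_0=0$ and $u^{(0)}=\emptyset$, and for $t\ge1$ set
$$I_t=(t+2)!,\qquad M_t=b^{I_t-I_{t-1}},\qquad n_t=\big\lfloor M_t/(100\,\theta_{I_t}^2)\big\rfloor .$$
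Let $\bar f_t$ equal $\min(F,-\theta_{I_t})$ on $A_{u^{(t-1)}}$, and $\bar f_{t-1}$ elsewhere. Apply Lemma 6 to $\bar f_t$, the budget $n_t$, and the $M_t$ cells given by the length-$I_t$ extensions of $u^{(t-1)}$. Call the selected word $u^{(t)}$.

These words define an infinite word $w$, and the functions $\bar f_t$ increase to a limit $f\le F$ with $f(x_w)=0$. A point $x\in A_{u^{(t-1)}}\setminus A_{u^{(t)}}$ has $h_w(x)<g_{I_t}$ and $f(x)=\min(F(x),-\theta_{I_t})$. Hence $f$ is subordinate to $w$.

For every $t$, the function $f$ equals $\bar f_t$ outside $A_{u^{(t)}}$ and differs from it by at most $\theta_{I_t}$. So $\mathbb E_f[R_{n_t}]\ge\theta_{I_t}/2$. Finally, $I_{t-1}/I_t\to0$ gives $n_t=\theta_{I_t}^{-(2+d_2)+o(1)}$, and the second claim follows from $d_2>d'$.

**Part (b).** Take $b=2$, $\ell_t=4+\lceil t\ln t\rceil$, and $\xi<d\sigma_0/D$. Then
$$\ln(4/r_t)\le\ln(4/\xi)+t\ln(64\ell_t)=O(\ell_t).$$
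So there is a fixed integer $p$ such that $i(h)\ge t$ whenever $h\ge g_{t+p}$. Thus $I(h)-i(h)\le p+1$, and $\mathcal M_h=O(1)$. Since $I(h)=o(h)$, we also have $\mathcal N_h=O(\rho_0^{-dh})$. All subordinate functions again belong to $\mathcal F_U$ for one constant $C$.

Let $I$ be the largest integer with $\theta_I\ge n^{-1/4}$. Since $g_I=\Theta(I^2\ln I)$, we have $I=\Theta(\sqrt{\ln n/\ln\ln n})$. For large $n$, the choice $\theta=\frac1{10}\sqrt{2^I/n}$ satisfies the conditions of (7), which proves the claim. ∎

## D Exact evaluations

We prove Theorem 3. Use the construction of part (a) above with $\delta=d=D$, so that $d_{\rm ad}=D$. The family consists of the functions $f_{u,\theta_I}$ with $|u|=I\ge1$. To each we attach the parameters $(\nu_w,\rho_w)$ of one infinite extension $w$ of $u$.

**Known smoothness.** One leaf of DOO always contains $x_w$, so every expanded cell of depth $h$ has $\Delta_v\le\omega_h$. Its ancestors were expanded too. Since $f\le F$, Lemma 4 applies with $\tau=0$, and an expanded cell of depth $h\in(g_i,g_{i+1}]$ lies in $A_{w|i}$. DOO therefore expands at most $K^\ell$ cells at each depth. After $n>K$ evaluations, it has expanded a cell of depth $h\ge n/K^{\ell+1}-2$, so $R_n\le\omega_h=O(e^{-cn})$.

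**Unknown smoothness.** Take the least $I$ with $b^I\ge2(n+1)$, and run the algorithm on $\min(F,-\theta_I)$. Its evaluations and its output touch at most $n+1$ of the $b^I$ cells $A_u$. Some cell $A_u$ is thus untouched with probability at least $1/2$. On that event, the algorithm behaves identically on $f_{u,\theta_I}$ and has regret at least $\theta_I$. Since $\theta_I=\Omega(n^{-1/d_2})$ and $d_2>d'$, the theorem follows. ∎
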